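# Optimal Coordinate Systems for High-Resolution Source Coding

Claude

*Autonomous unpublished manuscript*

A compander codes a data vector by changing coordinates, applying a periodic quantizer, and changing back. An exactly optimal smooth compander must be conformal, so in dimension $n\ge2$ it usually does not exist. A first theorem shows that smooth companders nevertheless come arbitrarily close to the high-resolution optimum over all coders, for every source with a density and a finite moment of order above 2. A second shows that every smooth data manifold has one fixed bi-Lipschitz system of entropy coordinates whose cubic grids, with nearest-codeword encoding, attain exactly the high-resolution distortion of the best lattice. Two further theorems determine, for curved metrics, the exact order of the loss that rounding suffers when the coordinates may not leave nearly empty regions.

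---

Coding by a change of coordinates goes back to Bennett and to Panter and Dite (*1*). In one dimension, a suitable increasing function followed by rounding is asymptotically optimal. Gersho (*2*) proposed the same scheme for vectors. Bucklew (*3*) showed that an exactly optimal change of coordinates must be conformal, which for most densities is impossible. Later work evaluated particular nonconformal maps (*3, 4*), or gave up the single coordinate system and quantized the source in separate pieces (*5*). Linder, Zamir, and Zeger (*6*) met the same obstruction for perceptual distortion measures.

Hecht-Nielsen (*7*) approached the subject through replicator neural networks, whose architecture survives in nonlinear transform coding (*8*). He argued that optimal networks come to represent their data in probability-preserving coordinates. His networks change with the number of codes, which leaves open how well any one coordinate system can code. This report answers that question at high resolution: the source and the coordinates are fixed, and the number of codes tends to infinity. Throughout, $n\ge2$. The proofs are in notes 16 to 22.

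For a source with $n$-dimensional density $p$, put

$$Z=\int p^{n/(n+2)},\qquad \lambda=p^{n/(n+2)}/Z .$$

A family of coders with $M$ codes and mean squared error $D$ has *coefficient*

$$\mathcal G=\lim_{M\to\infty}\frac{M^{2/n}D}{nZ^{1+2/n}} .\tag{1}$$

For the sources considered here, Zador's theorem (*9*) says that the least possible coefficient is a constant $G_n^*$ that depends only on $n$.

A *periodic quantizer* is a measurable map $q:\mathbb R^n\to\mathbb R^n$ that commutes with the translations of a full-rank lattice, has bounded error $y-q(y)$, and has on average one output point per unit volume. Let $\Sigma$ be the average of $(y-q(y))(y-q(y))^T$ over a period, and let $G(q)=\operatorname{tr}\Sigma/n$. Rounding has $G=1/12$. Periodic repetition of optimal quantizers for a cube brings $G(q)$ arbitrarily close to $G_n^*$.

Given an invertible map $F$ onto a region of volume 1, the *compander* at resolution $\nu$ is

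$$x\mapsto F^{-1}\big(q(\nu F(x))/\nu\big).$$

It has $M\sim\nu^n$ codes. Outputs at the edge of the region are dealt with in notes 16 and 19.

**Theorem 1.** *Let a source have a density on $\mathbb R^n$ and a finite moment of some order above 2. For every periodic quantizer $q$ and every $\varepsilon>0$, there is a $C^\infty$ diffeomorphism $F$ of $\mathbb R^n$ onto the open unit cube whose compander has coefficient at most $G(q)+\varepsilon$. In particular, the infimum of the coefficients of smooth companders is $G_n^*$.*

The conformality obstruction therefore prevents only the attainment of the optimum, even for a Gaussian source. The construction stretches very thin layers of the source into nearly empty slabs of coordinate space and lets the two sides of each slab slide past one another. Slabs of total volume $\omega$ and density $\delta$ waste a fraction $\omega$ of the codes. They carry probability $\delta\omega$, and errors inside them are magnified by $1/\omega$. The total cost is of order $\omega+\delta/\omega$, which can be made arbitrarily small.

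Sliding across discontinuities is familiar in continuum mechanics, and diffeomorphisms with a prescribed derivative outside a small set are known (*11*). Coding also requires control of the error made on that small set, and opening the slabs provides it.

Following (*7*), let a *data manifold* be a smoothly embedded copy $\mathcal D\subset\mathbb R^m$ of $Q=[0,1]^n$, with a smooth positive probability density $p$. A *coordinate system* is an orientation-preserving bi-Lipschitz map $F$ of $\mathcal D$ onto a subset of $\mathbb R^n$ of volume 1. It gives *entropy coordinates* if it carries $\lambda\,d\mathrm{vol}$ to Lebesgue measure. Successive conditional distribution functions give smooth entropy coordinates onto $Q$.

The middle layer of a replicator network with $N$ stairstep levels takes values in the grid $\{0,1/\nu,\dots,1\}^n$, where $\nu=N-1$. If $F$ maps onto $Q$, then $F^{-1}$ turns this grid into a codebook. The encoder of a replicator need not round $F(x)$. It may select the nearest codeword instead.

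Write $G(\Lambda)$ for the value of $G$ for the nearest-point quantizer of a lattice $\Lambda$, scaled to unit density. Let $G_n^L$ be its minimum over lattices.

**Theorem 2.** *On a data manifold, with nearest-codeword encoding, every coordinate system onto $Q$ has coefficient at least $G_n^L$, and equality forces entropy coordinates.*

*Conversely, let $\Lambda$ be any lattice and let $F_0$ be any smooth entropy coordinates onto $Q$. There are entropy coordinates onto $Q$, uniformly as close to $F_0$ as desired, whose coefficient is exactly $G(\Lambda)$. A coefficient below $G(\Lambda)+\varepsilon$ is achieved by smooth entropy coordinates whose bi-Lipschitz constant is independent of $\varepsilon$.*

It is known that $G_2^L=G_2^*$ and that $G_n^L\le(1+O(1/n))\,G_n^*$ (*10*). Thus a single coordinate system, used with the ordinary stairstep for all $N$, is asymptotically optimal among all coders when $n=2$. In every dimension it comes within an absolute constant number of bits per data vector. Optimal systems are far from unique, since they occur near every smooth system of entropy coordinates onto $Q$.

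The reason is that a lattice has infinitely many bases, so the derivative of $F$ can jump among them without changing the local pattern of codewords. The same symmetry makes an ideal elastic crystal relax like a fluid (*12*). Exact attainment is obtained by convex integration (*13*).

When the encoder simply rounds $F(x)$, entropy coordinates behave differently. Define the *floor* of $F$ as the essential infimum, over its range, of the density of the image of $\lambda\,d\mathrm{vol}$. The floor is at most 1, with equality exactly for entropy coordinates. If $g$ is the induced metric on $\mathcal D$, call $\lambda^{2/n}g$ the *entropy metric*. It is not flat for a Gaussian restricted to a box, for example.

**Theorem 3.** *Let $F_0$ be smooth entropy coordinates from a data manifold onto $Q$, and use rounding. There is a constant $C$ such that, for every $\delta\in(0,1]$, some $C^\infty$ coordinate system onto $Q$ has floor at least $\delta$ and*

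$$\mathcal G\le(1+C\sqrt\delta)/12 .$$

*It can be taken uniformly as close to $F_0$ as desired.*

*If the entropy metric is not flat, there is $c>0$ such that every coordinate system with floor at least $\delta$, whatever its range, has*

$$\mathcal G\ge(1+c\sqrt\delta)/12 .$$

Two consequences bear on (*7*). First, the proof shows that $\mathcal G\to1/12$ forces the image of $\lambda\,d\mathrm{vol}$ to approach the uniform distribution in total variation. In this sense good companders do approach entropy coordinates. Second, the case $\delta=1$ shows that when the entropy metric is curved, all exact entropy coordinates stay a fixed distance from $1/12$. The nearly empty slabs vanish in the limit, but they cannot be dispensed with.

The same construction settles the variable-rate problem of (*6*). Let the distortion between nearby points of $Q$ be $(1+o(1))(y-x)^Tg(x)(y-x)$, uniformly, where $g$ is any smooth Riemannian metric scaled to total volume 1. Measure the source density $p$ with respect to this volume, and define the floor with this volume in place of $\lambda\,d\mathrm{vol}$. If $H$ is the entropy of the rounded coordinates in nats, the *redundancy* of $F$ is

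$$R=\lim_{\nu\to\infty}\Big[H+\frac n2\log\frac{12D}{n}\Big]+\int p\log p\,d\mathrm{vol}.\tag{2}$$

This is the rate spent beyond the usual loss of cubic cells. For smooth $F$ and positive $p$, it vanishes only if $dF^TdF$ is a constant multiple of $g$ (*6*). That is impossible when $g$ is curved.

**Theorem 4.** *For every $\delta\in(0,1]$ there is a $C^\infty$ coordinate system with floor at least $\delta$, depending on $g$ but not on the source, such that every bounded density $p$ has*

$$R\le C\,\|p\|_\infty\,\delta\sqrt{\log(e/\delta)},$$

*where $C$ depends only on $g$.*

*If $g$ is not flat and $p$ is bounded above and away from zero, there is $c>0$ such that every coordinate system with floor at least $\delta$ has*

$$R\ge c\,\delta\sqrt{\log(e/\delta)} .$$

These results concern what a fixed change of coordinates can achieve. They do not bound the resolution at which the limits are approached or the size of a network that computes the coordinates, and they say nothing about training. The equality $G_n^L=G_n^*$ for $n>2$ is neither assumed nor proved.

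## REFERENCES AND NOTES

1. W. R. Bennett, *Bell Syst. Tech. J.* **27**, 446 (1948); P. F. Panter and W. Dite, *Proc. IRE* **39**, 44 (1951).
2. A. Gersho, *IEEE Trans. Inf. Theory* **25**, 373 (1979).
3. J. A. Bucklew, *ibid.* **27**, 207 (1981); *ibid.* **29**, 279 (1983).
4. P. W. Moo and D. L. Neuhoff, *Proc. IEEE Int. Symp. Inf. Theory* (1997); S. F. Simon, *Proc. Data Compression Conf.* (1998).
5. F. Kuhlmann and J. A. Bucklew, *IEEE Trans. Inf. Theory* **34**, 1259 (1988).
6. T. Linder, R. Zamir, K. Zeger, *ibid.* **45**, 548 (1999). For a recent application in which the obstruction arises, see "SSIM-Inspired Compander for Image Coding," arXiv:2612.43028.
7. R. Hecht-Nielsen, *Science* **269**, 1860 (1995).
8. J. Ballé *et al.*, *IEEE J. Sel. Top. Signal Process.* **15**, 339 (2021); E. Lei, H. Hassani, S. Saeedi Bidokhti, arXiv:2403.07320.
9. P. L. Zador, *IEEE Trans. Inf. Theory* **28**, 139 (1982); S. Graf and H. Luschgy, *Foundations of Quantization for Probability Distributions* (Springer, 2000), theorem 6.2. For manifolds, see P. M. Gruber, *Adv. Math.* **186**, 456 (2004).
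10. L. Fejes Tóth, *Acta Math. Acad. Sci. Hung.* **10**, 299 (1959); O. Ordentlich, arXiv:2506.19791.
11. G. Del Piero and D. R. Owen, *Arch. Ration. Mech. Anal.* **124**, 99 (1993); P. Goldstein, Z. Grochulska, P. Hajłasz, "Constructing diffeomorphisms and homeomorphisms with prescribed derivative," *Adv. Math.* (2025).
12. I. Fonseca, *Arch. Ration. Mech. Anal.* **97**, 189 (1987); M. Chipot and D. Kinderlehrer, *ibid.* **103**, 237 (1988).
13. The volume-preserving perturbation in note 20 follows S. Müller and V. Šverák, *J. Eur. Math. Soc.* **1**, 393 (1999). The category argument follows B. Kirchheim, *Rigidity and Geometry of Microstructures* (lecture notes, Leipzig, 2003).
14. Note 21 adapts the rigidity argument of Yu. G. Reshetnyak, *Sib. Math. J.* **8**, 69 (1967). For curved metrics, see M. Lewicka and M. R. Pakzad, *ESAIM Control Optim. Calc. Var.* **17**, 1158 (2011), and R. Kupferman, C. Maor, A. Shachar, *Arch. Ration. Mech. Anal.* **231**, 367 (2019).

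**15. Standard tools.** Matrix norms are Euclidean. The following facts are used.

(i) Two smooth positive densities on $\mathbb R^n$ that have equal integrals and agree outside a compact set are related by a compactly supported diffeomorphism [J. Moser, *Trans. Am. Math. Soc.* **120**, 286 (1965)].

(ii) A pointwise limit of continuous maps from a complete metric space into a metric space has a dense set of continuity points (Baire).

(iii) If $\Psi\in W^{1,1}(\mathbb R^n;\mathbb R^{n+1})$ and $L>0$, some $CL$-Lipschitz map agrees with $\Psi$ outside a set of volume at most $(C/L)\int_{|d\Psi|>L}|d\Psi|$, where $C=C(n)$ [see G. Friesecke, R. D. James, S. Müller, *Commun. Pure Appl. Math.* **55**, 1461 (2002), appendix].

(iv) Jacobian determinants converge weakly along uniformly convergent, uniformly Lipschitz sequences. The rows of the cofactor matrix of a Lipschitz map are divergence-free.

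(v) Weak solutions of a uniformly elliptic homogeneous linear system in divergence form with $C^{k,\alpha}$ coefficients are locally $C^{k+1,\alpha}$ (Schauder).

**16. Distortion formulas.** Identify $\mathcal D$ with $Q$ by smooth entropy coordinates $F_0$, so that $dx=\lambda\,d\mathrm{vol}$. Then $h=\lambda^{2/n}g$ has determinant 1. Put $\theta=h^{1/2}$. Because $p/\lambda=Z^{1+2/n}\lambda^{2/n}$,

$$(v^Tgv)\,p\,d\mathrm{vol}=Z^{1+2/n}|\theta v|^2dx .$$

For Theorem 4, choose smooth coordinates with $dx=d\mathrm{vol}$ instead, and put $h=g$. For a coordinate system $F$ set

$$A=\theta\,(dF)^{-1},\qquad J=\det dF=1/\det A .$$

Then $\int J\,dx=1$, and the floor is $1/\operatorname{ess\,sup}J$. Extend $\varphi=F^{-1}$ to a Lipschitz map $\mathbb R^n\to Q$, so that grid points just outside the range can be decoded. The boundary of the range is a compact null set, so $M\sim\nu^n$.

The coefficients for rounding and for nearest-codeword encoding are

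$$\mathcal G_{\rm round}=\frac1{12n}\int|A|^2dx,\qquad \mathcal G_{\rm near}=\int G(A\mathbb Z^n)\,J^{-2/n}dx.\tag{3}$$

Indeed, either encoder chooses a grid point within $O(1/\nu)$ of $u=F(x)$, because $F$ is bi-Lipschitz. So $\nu^2$ times the squared error is bounded. At every interior point where $\varphi$ is differentiable, it differs by $o(1)$ from $f(u,\nu u)$, where $f(u,y)$ is

$$|d\varphi(u)(y-\operatorname{round}y)|_g^2\quad\text{or}\quad\min_{j\in\mathbb Z^n}|d\varphi(u)(y-j)|_g^2 .$$

A bounded periodic function of $\nu u$ converges weak-star to its mean. Approximating $d\varphi$ and $g$ by simple functions therefore allows $f(u,\nu u)$ to be replaced under the integral by its mean over $y$. This gives Eq. 3.

If $p$ is bounded, the cell averages of the density of $F(x)$ converge boundedly almost everywhere. Hence $H=n\log\nu-\int p\log p+\int p\log J+o(1)$, and

$$R=\frac n2\log\Big(\frac1n\int p|A|^2dx\Big)+\int p\log J\,dx.\tag{4}$$

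This expression is unchanged when $F$ is multiplied by a positive constant.

**17. Lemma 1.** *Let $\mathcal K\subset SL_n(\mathbb R)$ be compact. There is a product $P(t)$ of upper and lower unitriangular matrices, whose free entries are the coordinates of $t$, and a bounded open box $\mathcal B$ with integer vertices, such that $\mathcal U=P(\mathcal B)$ is open in $SL_n(\mathbb R)$ and contains $\mathcal K$.*

*Proof.* Consider the products $U_1LU_2$, with $U_1,U_2$ upper and $L$ lower unitriangular and all free entries in $(0,1)$. Multiply the differential of this map by $U_1^{-1}$ on the left and by $(LU_2)^{-1}$ on the right. Its image then consists of the matrices $X+Y+LX'L^{-1}$, with $X,X'$ strictly upper and $Y$ strictly lower triangular.

A matrix $K$ that annihilates all of these under the trace pairing is diagonal, and $L^{-1}KL$ has no strictly lower part. Thus $L^{-1}KL=K$. The first column of $L$ has no zero entry, so $K$ is scalar. The map is therefore a submersion into $SL_n(\mathbb R)$, and its image $\mathcal V$ is open.

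Finitely many right translates $\mathcal VW$ cover $\mathcal K$. Each $W$ is a product of unitriangular matrices. After identity factors are inserted, these products have a common pattern, with free entries in $(-b,b)$ for some integer $b$. Append that pattern to $U_1LU_2$. The resulting image is a union of translates of $\mathcal V$ and contains $\mathcal K$. ∎

**18. Lemma 2.** *Let $\theta:Q\to SL_n(\mathbb R)$ be continuous. There are constants $r$ and $C$ with the following property. Given $0<\omega\le1/2$, $0<\delta\le1/4$, and $\eta>0$, put $\sigma=(1-\omega)^{-r/n}$. There is a smooth diffeomorphism $F$ of $Q$, equal to the identity near $\partial Q$ and within $\eta$ of it everywhere, and a set $S$ of volume at most $C\delta\omega$, such that $A=\theta(dF)^{-1}$ and $J=\det dF$ satisfy*

$$J\le1/\delta\ \text{ and }\ |A|\le C/\omega\ \text{ on }Q,\qquad |A-\sigma I|\le\eta\ \text{ off }S.$$

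*Proof.* A unitriangular matrix is a product of elementary matrices whose parameters are its entries. By Lemma 1, every value $\theta_0$ of $\theta$ can therefore be written as

$$\theta_0=\prod_{k=1}^r(I+\tau_ke_{i_k}e_{j_k}^T),\qquad i_k\ne j_k,$$

with a fixed list of indices and uniformly bounded $\tau_k$. Add factors with $\tau_k=0$ so that every index occurs equally often among the $j_k$.

Put $\Delta_k=\prod_{l\le k}(I-\omega e_{j_l}e_{j_l}^T)$, so that $\Delta_r=\sigma^{-1}I$. Conjugation by $\Delta_k$ multiplies $e_{i_k}e_{j_k}^T$ by a number $\rho_k\in[2^{-r},2^r]$. Define

$$v_k=\omega e_{j_k}-(\tau_k/\rho_k)e_{i_k},\qquad T_0=I,\qquad T_k=T_{k-1}(I-v_ke_{j_k}^T).$$

The last factor equals $(I-\omega e_{j_k}e_{j_k}^T)(I+(\tau_k/\rho_k)e_{i_k}e_{j_k}^T)$. Moving the diagonal factors to the right gives $T_r=\theta_0\Delta_r=\sigma^{-1}\theta_0$. The $T_k$ and their inverses are uniformly bounded, and $\det T_k\le1$.

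Divide $Q$ into cubes so small that $|\sigma\theta(x)\theta_0^{-1}-\sigma I|\le\eta$ on each, where $\theta_0$ is the value at its center. Start from $F(x)=x$ and work in each cube separately. Put $\kappa=1/(4\delta\omega)$. Choose a smooth 1-periodic function $w$ with $-1\le w'\le\kappa$, such that $w'=-1$ outside an interval of length $1/\kappa$ in each period. This is possible because $(\kappa+1)/\kappa>1$.

On a cube where $dF=T_{k-1}$, add to $F$ the function

$$\epsilon\,\chi(x)\,w(x_{j_k}/\epsilon)\,T_{k-1}v_k .$$

Here $\chi$ is a smooth cutoff supported inside the cube, with $0\le\chi\le1$ and $\chi=1$ on most of the cube. The new derivative is

$$T_{k-1}(I+s\,v_ke_{j_k}^T)+O(\epsilon),\qquad s=\chi w'\in[-1,\kappa].$$

For such $s$,

$$\frac12\le\det(I+s\,v_ke_{j_k}^T)=1+s\omega\le\frac1{2\delta},\qquad (I+s\,v_ke_{j_k}^T)^{-1}=I-\frac{s}{1+s\omega}\,v_ke_{j_k}^T .$$

The key point is that $|s/(1+s\omega)|\le1/\omega$, however large $\kappa$ is. For small $\epsilon$ it follows that $0<J\le1/\delta$ and $|A|\le C/\omega$.

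On the open set where $\chi=1$ and $w'=-1$ locally, the derivative is exactly $T_k$. For suitable $\chi$ and small $\epsilon$, finitely many disjoint cubes inside this set fill all but a fraction $2/\kappa$ of the original cube. Apply the next step in each of them. After $r$ steps, $dF=\sigma^{-1}\theta_0$ outside a set $S$ of volume at most $2r/\kappa$. The total displacement is as small as desired.

Extended by the identity, $F$ is a proper local diffeomorphism of $\mathbb R^n$. It is therefore a diffeomorphism, and it maps $Q$ onto $Q$. ∎

**19. Proof of Theorem 1.** Choose $a>0$ so that the source has a finite moment of order $2+2a$. Let $F_1$ apply to each coordinate the distribution function whose density is proportional to $(1+t^2)^{-(1+a)/2}$. Then $\int p\,|(dF_1)^{-1}|^2<\infty$. With $J_1=\det dF_1$, the arithmetic-geometric mean inequality gives $\int pJ_1^{-2/n}<\infty$.

*The limiting distortion.* Let $F$ be any diffeomorphism onto the open cube that equals $F_1$ outside a compact set. Move each quantizer output to the nearest point of $[1/\nu,1-1/\nu]^n$ before decoding.

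Let $\rho(u)$ be the distance from $u$ to the boundary of the cube. The output for $u=F(x)$ lies within $O(1/\nu)$ of $u$ and has $\rho\ge1/\nu$. Since $\rho$ is concave, $\rho\ge c\rho(u)$ on the segment joining the two points. Also $|d(F^{-1})|\le C\rho^{-1-1/a}$ and $\rho(F(x))^{-1/a}\le C(1+|x|)$. So $\nu$ times the error is at most $C(1+|x|)^{1+a}$, which is square integrable. Dominated convergence and the averaging in note 16 give

$$\nu^2D\to\int p\operatorname{tr}\big[(dF)^{-1}\Sigma\,(dF)^{-T}\big]dx.\tag{5}$$

*The Jacobian.* Let $f_k$ be smooth, compactly supported probability densities converging to $\lambda$ almost everywhere. Let $\chi_k$ be compactly supported cutoffs increasing to 1. For $0<\beta<1$ put

$$\mu_k=\big(1-(1-\beta)\chi_k\big)J_1+(1-\beta)\Big(\int\chi_kJ_1\Big)f_k .$$

Each $\mu_k$ is a smooth probability density. It is at least $\beta J_1$ and equals $J_1$ outside a compact set. By dominated convergence,

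$$\lim_k\int p\mu_k^{-2/n}\le(1-\beta)^{-2/n}Z^{1+2/n}.$$

Given $\varepsilon'>0$, one of these densities $\mu$ therefore has $\int p\mu^{-2/n}\le Z^{1+2/n}+\varepsilon'$. By 15(i), there is a diffeomorphism $F_2$ onto the open cube that has Jacobian $\mu$ and equals $F_1$ outside a compact set.

*The cell shapes.* Choose a centered cube $Q'$ containing that compact set, so large that the integral in Eq. 5 for $F_1$ over the complement of $Q'$ is below $\varepsilon'$. The image $F_2(Q')=F_1(Q')$ is a cube. Apply Lemma 2 on it, with

$$\theta(F_2(x))=\mu(x)^{1/n}(dF_2(x))^{-1}.$$

Call the resulting map $F_3$, extend it by the identity, and put $F=F_3\circ F_2$. On $Q'$ we have $(dF)^{-1}=\mu^{-1/n}A\circ F_2$. For $\eta\le1$, the limit in Eq. 5 is thus at most

$$\varepsilon'+(\sigma^2\operatorname{tr}\Sigma+C\eta)(Z^{1+2/n}+\varepsilon')+C\omega^{-2}\Pr[F_2(x)\in S].$$

Choose $\omega$ and $\eta$ small, and then let $\delta\to0$. The last probability tends to 0 because the source has a density. Since $\varepsilon'$ was arbitrary and $\operatorname{tr}\Sigma=nG(q)$, the theorem follows. ∎

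**20. Proof of Theorem 2.** By Eq. 3 and Jensen's inequality,

$$\mathcal G_{\rm near}\ge G_n^L\int J^{-2/n}dx\ge G_n^L .$$

Equality forces $J=1$ almost everywhere, which means entropy coordinates.

For the converse, scale $\Lambda$ so that $\Lambda=B\mathbb Z^n$ with $\det B=1$, and put $T=B^{-1}\theta$. It suffices to find a volume-preserving bi-Lipschitz map $F$ of $Q$ onto itself, close to the identity, with

$$\gamma(x):=dF(x)\,T(x)^{-1}\in SL_n(\mathbb Z)\quad\text{almost everywhere.}\tag{6}$$

For then $A=B\gamma^{-1}$, so $A\mathbb Z^n=\Lambda$.

*The space of maps.* Apply Lemma 1 to $\{T(x)^{-1}:x\in Q\}$. Let $\Gamma\subset SL_n(\mathbb Z)$ be the finite image under $P$ of the vertices of $\mathcal B$. Let $\mathcal X_0$ consist of the smooth volume-preserving diffeomorphisms $F$ of $Q$ that equal the identity near $\partial Q$ and satisfy $dF\,T^{-1}\in\mathcal U$ everywhere. This set contains the identity.

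Since $\mathcal U$ is bounded and $Q$ is convex, these maps are uniformly bi-Lipschitz. Their uniform closure $\mathcal X$ is a complete metric space of volume-preserving bi-Lipschitz maps of $Q$ onto itself.

*Claim.* For each $\alpha>0$ there is $c(\alpha)>0$ with the following property. Suppose that $F\in\mathcal X_0$ and that the set $O$ of interior points where $\operatorname{dist}(dF\,T^{-1},\Gamma)>\alpha$ has volume above $\alpha$. Then there are maps $F'\in\mathcal X_0$, arbitrarily close to $F$ uniformly, with $\|dF'-dF\|_{L^2}\ge c(\alpha)$.

To prove this, take $x_0\in O$ and write $dF(x_0)T(x_0)^{-1}=P(t)$ with $t\in\mathcal B$. Since $P$ is Lipschitz on $\mathcal B$, some coordinate of $t$ is farther than $2\beta$ from both ends of its interval, where $\beta=\beta(\alpha)>0$. The map $P$ is affine in that coordinate. Its derivative in that coordinate has rank one and norm bounded below. Varying the coordinate gives

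$$dF(x_0)(I+sY)T(x_0)^{-1}\in\mathcal U\qquad(|s|\le\beta),\tag{7}$$

where $Y$ has rank one and $|Y|\ge c$. The determinant is constant in $s$, so $\operatorname{tr}Y=0$. Thus $Y=|Y|ab^T$ with $a,b$ orthonormal.

Take a small ball about $x_0$ and a cutoff $0\le\chi\le1$ supported in it, equal to 1 on the concentric ball of half the radius. Put

$$\xi=-\beta|Y|\epsilon^2\chi\sin(b\cdot x/\epsilon),\qquad w=(\partial_b\xi)\,a-(\partial_a\xi)\,b .$$

The field $w$ is divergence-free, and

$$w=O(\epsilon),\qquad b\cdot w=O(\epsilon^2),\qquad dw=\beta\chi\sin(b\cdot x/\epsilon)\,Y+O(\epsilon).$$

Along its flow for unit time, both the position and the phase $b\cdot x/\epsilon$ change by $O(\epsilon)$. Since $Y^2=0$, the time-one map $\psi$ satisfies

$$d\psi=I+\beta\chi\sin(b\cdot x/\epsilon)\,Y+O(\epsilon).$$

The matrix $d(F\circ\psi)\,T^{-1}$ has determinant 1. If first the ball and then $\epsilon$ are small enough, it is close to the compact segment in Eq. 7, and so it lies in $\mathcal U$. Moreover, the mean square of $d(F\circ\psi)-dF$ over the ball is at least $c\beta^2$. By Vitali's theorem, finitely many disjoint balls of this kind cover half the volume of $O$. Perturbing in all of them proves the claim.

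*Conclusion.* The map $F\mapsto dF$ from $\mathcal X$ to $L^2$ is a pointwise limit of continuous maps, as one sees by extending $F$ by the identity and mollifying. By 15(ii), it has continuity points arbitrarily near the identity.

Let $F$ be such a point, and take $F_k\in\mathcal X_0$ converging to $F$. Then $dF_k\to dF$ in $L^2$. Suppose that $dF\,T^{-1}\notin\Gamma$ on a set of positive volume. The claim then applies, with one $\alpha$, to all large $k$. It gives $F_k'\to F$ with $\|dF_k'-dF_k\|_{L^2}\ge c(\alpha)$, contradicting continuity. This proves Eq. 6.

By Eq. 3 and bounded convergence, the coefficients of the smooth, uniformly bi-Lipschitz maps $F_k$ tend to $G(\Lambda)$. ∎

**21. Lemma 3** (*14*). *In the notation of note 16, let $F_k:Q\to\mathbb R^n$ be orientation-preserving bi-Lipschitz maps, with ranges of any volume. Suppose that $\operatorname{dist}(A_k,SO(n))\to0$ in measure and that*

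$$\int\operatorname{dist}(A_k,SO(n))\,J_k\,dx\to0 .$$

*Then $h$ is flat.*

*Proof.* Otherwise the curvature is nowhere zero on some closed interior ball $\bar B(x_0,2\rho)$. Choose a smooth map $\xi$, compactly supported inside $Q$, with $\xi(x)=x$ on that ball. Put $\zeta(x)=(2\rho-|x-x_0|)_+$. Let $\Psi_k=(\xi,\zeta)\circ F_k^{-1}$, extended by zero to $\mathbb R^n$.

We have $|d\Psi_k|\circ F_k\le C|A_k|$. So for a large fixed $L$, a change of variables gives $\int_{|d\Psi_k|>L}|d\Psi_k|\to0$. By 15(iii), $\Psi_k$ agrees with a uniformly Lipschitz map $(\varphi_k,\zeta_k)$ outside a set $E_k$ whose volume tends to 0.

Since $J_k\to1$ in measure, the volume of $F_k(B(x_0,\rho))$ is bounded below for large $k$. This set therefore contains a point outside $E_k$, which we translate to the origin. Then $\zeta_k(0)\ge\rho$, so $\zeta_k>0$ on a fixed ball $B'$ about the origin. On $B'\setminus E_k$ it follows that $\varphi_k=F_k^{-1}$, with values in $B(x_0,2\rho)$. The derivatives of these two maps agree almost everywhere on that set.

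A subsequence of $\varphi_k$ converges uniformly on $B'$ to a Lipschitz map $\varphi$ with values in $\bar B(x_0,2\rho)$. The bounded matrices $\theta(\varphi_k)\,d\varphi_k$ approach $SO(n)$ in measure and converge weakly to $\theta(\varphi)\,d\varphi$. By convexity, the limit has squared norm at most $n$. By 15(iv), it has determinant 1. Hence it lies in $SO(n)$, so

$$d\varphi^T\,h(\varphi)\,d\varphi=I\quad\text{almost everywhere.}$$

It follows that $\operatorname{cof}d\varphi=h(\varphi)\,d\varphi$, and so $\operatorname{div}(h(\varphi)\,d\varphi)=0$. Repeated use of 15(v) shows that $\varphi$ is smooth. It is thus a smooth local isometry from Euclidean space, and the curvature of $h$ vanishes at $\varphi(0)$. This is a contradiction. ∎

**22. Proofs of Theorems 3 and 4.** Write $\ell=\log(e/\delta)$.

*Upper bounds.* For $\delta>1/4$, use the identity and enlarge $C$. Otherwise use Lemma 2 with $\eta$ small. Equation 3 gives

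$$12\,\mathcal G_{\rm round}\le\sigma^2+C\eta+C\delta/\omega\le1+C(\omega+\eta+\delta/\omega).$$

Taking $\omega=\sqrt\delta$ and $\eta\le\sqrt\delta$ proves the upper bound in Theorem 3.

For Theorem 4, replace $A$ by $A/\sigma$ and $J$ by $\sigma^nJ$ in Eq. 4, which leaves it unchanged. Splitting the integrals over $S$ and its complement gives

$$R\le C\eta+C\|p\|_\infty\,\delta\omega\,(\omega^{-2}+\ell).$$

Take $\omega=1/(2\sqrt\ell)$ and $\eta\le\delta$. Since $\|p\|_\infty\ge1$, the bound follows.

*Lower bound in Theorem 3.* Put $W=|A|^2+2J-n-2$. Since

$$|A|^2\ge nJ^{-2/n}\ge n-2(J-1),$$

we have $W\ge0$, with equality only for $A\in SO(n)$. Also $\int W\,dx=n(12\,\mathcal G_{\rm round}-1)$.

For $0<\alpha\le1/2$, let $S_\alpha$ be the set where $\operatorname{dist}(A,SO(n))\ge\alpha$. On this set,

$$W\ge c_\alpha(1+|A|^2+J).\tag{8}$$

This is clear when $|A|^2+J$ is large, and it follows by compactness otherwise. Because $J\le1/\delta$, we have $|A|J\le\delta^{-1/2}(|A|^2+J)$. Therefore

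$$\int\operatorname{dist}(A,SO(n))\,J\,dx\le\alpha+C_\alpha\,\delta^{-1/2}\int W\,dx .$$

If no constant $c$ worked, there would be a sequence of coordinate systems and values of $\delta$ with $\delta^{-1/2}\int W\to0$. Since $\alpha$ is arbitrary, this sequence would satisfy both hypotheses of Lemma 3, and $h$ would be flat.

Equation 8 also shows that $\int W\to0$ implies $\int|J-1|\,dx\to0$. This is the convergence in total variation stated after Theorem 3.

*Lower bound in Theorem 4.* Suppose that $R=o(\delta\sqrt\ell)$ along a sequence. Rescale each $F$ so that $\int p|A|^2=n$. Put $V=\max(1,\int J\,dx)$, so that $J\le V/\delta$. If $a_i$ are the singular values of $A$, Eq. 4 becomes

$$R=\int pW\,dx,\qquad W=\sum_i\Big(\frac{a_i^2-1}{2}-\log a_i\Big)\ge0 .$$

On $S_\alpha$ we now have $W\ge c_\alpha(1+|A|^2+\log_+J)$. Since $p$ is bounded below, $\int W\le CR\to0$. So $A$ approaches $SO(n)$ in measure.

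The function $t/(1+\log_+t)$ is increasing. Hence $J\le(1+\log_+J)\,V/(\delta\ell)$, and

$$\int_{S_\alpha}J\,dx\le C_\alpha\frac{VR}{\delta\ell}=o(V).$$

Outside $S_\alpha$ the Jacobian is at most $2^n$. Thus $V\le2^n+o(V)$, and $V$ stays bounded.

The function $t/\sqrt{1+\log_+t}$ is also increasing. So on $S_\alpha$,

$$(|A|+\sqrt n)\,J\le\frac{C\,(|A|+\sqrt n)\sqrt{1+\log_+J}}{\delta\sqrt\ell}\le\frac{C_\alpha W}{\delta\sqrt\ell}.$$

It follows that $\int\operatorname{dist}(A,SO(n))\,J\,dx\le2^n\alpha+o(1)$ for every $\alpha$. Lemma 3 then makes $g$ flat, contrary to hypothesis. ∎
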